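\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
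\DeclareMathOperator{\divv}{div}

\title[The exact worst-case error of Wasserstein ascent-descent]{On the exact worst-case error of Wasserstein ascent-descent dynamics with two time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
C.~A.~Garc\'ia Trillos and N.~Garc\'ia Trillos proved that their Wasserstein ascent-descent dynamics for adversarial training produce $O(1/K)$-Nash equilibria when the adversary's problem satisfies a Polyak-\L ojasiewicz (PL) inequality and the learner is slowed down by a factor $K$. We show that the worst limiting error is exactly $\kappa\sigma^2/(K\lambda)$ for all $K\geq\kappa\sigma/\lambda$. Here $\kappa$ is the reweighting rate, $2\sigma$ bounds the oscillation of the learner's potential, and $\lambda$ is the PL constant. The lower bound uses bilinear payoffs. It applies to the learner's robust risk at all times, under any averaging, and for every initialization of the adversary. For payoffs with unit smoothness constants, the worst error remains of order $\kappa/(K\lambda)$ until $K$ is of order $\kappa/\lambda^2$, and then drops to zero. Our examples come from a Riemannian metric under which gradient ascent executes a prescribed feedback law, together with the Nash-Kuiper embedding theorem.
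\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem}

Let $\Theta\subset\R^d$ be a set of parameters, and let $\mu$ be a data distribution on $\Z\subset\R^{d'}$. Following \cite{GG}, we model adversarial training by the game
\begin{equation}\label{eq:game}
\min_{\nu\in\mathcal P(\Theta)}\ \max_{\pi\in\mathcal P(\Z\times\Z),\ \pi_z=\mu}\ \U(\pi,\nu).
\end{equation}
The learner picks a distribution $\nu$ of parameters. The adversary picks the joint law $\pi$ of a clean data point $z$ and its perturbation $\tilde z$. The \emph{robust risk} of $\nu$ is $F(\nu):=\max_{\pi_z=\mu}\U(\pi,\nu)$, and we measure errors by
\[
\Exc(\nu):=F(\nu)-\min F,\qquad \Gap(\pi,\nu):=F(\nu)-\min_{\nu'}\U(\pi,\nu').
\]
Note that $0\le\Exc(\nu)\le\Gap(\pi,\nu)$. A pair with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium.

Theorem 1.21 of \cite{GG} concerns adversaries whose maximization problem satisfies a PL inequality. If the learner runs $K$ times more slowly than such an adversary, then the time averages of the dynamics have limiting gap $O(1/K)$, wherever the adversary starts. There are reasons to suspect that this bound is pessimistic. The adversary has no spurious critical points, the payoff is convex-concave in the measures, and averaging often removes the effect of cycles. The goal of this paper is to find out how much the bound can be improved.

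\subsection{Motivating example: randomized models}

Suppose that the learner draws a model $\theta\sim\nu$ and suffers its expected loss on the perturbed data, as in the experiments of \cite{GG}. The payoff is then bilinear. All our examples have the form
\begin{equation}\label{eq:bilinear}
\U(\pi,\nu)=\iint \ell(\theta,\tilde z)\,d\nu(\theta)\,d\pi(z,\tilde z).
\end{equation}
When $\mu=\delta_{z_0}$, this is a risk minus the quadratic attack cost $c_a\int|z-\tilde z|^2d\pi$, for the loss $\ell(\theta,\tilde z)+c_a|z_0-\tilde z|^2$.

\subsection{The dynamics}

Write $\U_\pi(\pi,\nu;z,\tilde z)$ and $\U_\nu(\pi,\nu;\theta)$ for the first variations of $\U$. Fix $\kappa,K>0$ and a continuous schedule $\eta_t\ge0$ with $\bar\eta:=\int_0^\infty\eta_t\,dt<\infty$. The two-time-scale system of \cite{GG} is
\begin{equation}\label{eq:dyn}
\begin{cases}
\partial_t\pi_t=-\divv_{\tilde z}(\pi_t\nabla_{\tilde z}\U_\pi)+\kappa\,\pi_t\big(\U_\pi-\int\U_\pi\,d\pi_t(\cdot|z)\big),\\[3pt]
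\partial_t\nu_t=\frac{\eta_t}{K}\divv_\theta(\nu_t\nabla_\theta\U_\nu)-\frac{\kappa}{K}\,\nu_t\big(\U_\nu-\int\U_\nu\,d\nu_t\big),
\end{cases}
\end{equation}
with $\pi_{0,z}=\mu$ and with the first variations evaluated at $(\pi_t,\nu_t)$. Solutions are Lagrangian, as in \cite[Section 3]{GG}. That is, mass travels along the characteristics $\dot{\tilde z}=\nabla_{\tilde z}\U_\pi$ and $\dot\theta=-\frac{\eta_t}K\nabla_\theta\U_\nu$, and it is reweighted at the rates displayed in \eqref{eq:dyn}. We set $\bar\pi_t:=\frac1t\int_0^t\pi_s\,ds$ and $\bar\nu_t:=\frac1t\int_0^t\nu_s\,ds$.

\subsection{Main results}

We work under the hypotheses of \cite[Theorem 1.21]{GG}.

\begin{assumption}\label{as:reg}
The sets $\Theta$ and $\Z$ are compact Lipschitz domains. The functions $\U$, $\U_\pi$, $\U_\nu$, $\nabla_{\tilde z}\U_\pi$, $\nabla_\theta\U_\nu$ are bounded by $M$ and $L$-Lipschitz in each argument, where measures are compared in the Wasserstein distance $W_1$. The payoff is concave in $\pi$ and convex in $\nu$ along linear interpolations. The velocities $\nabla_{\tilde z}\U_\pi$ and $-\nabla_\theta\U_\nu$ point strictly inward on the boundaries.
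\end{assumption}

\begin{assumption}[PL inequality]\label{as:PL}
There is $\lambda>0$ such that, for all $\nu$ and all $\pi$ with $\pi_z=\mu$,
\[
\I(\pi,\nu):=\int|\nabla_{\tilde z}\U_\pi|^2\,d\pi\ \geq\ \lambda\,\D(\pi,\nu),\qquad\text{where }\ \D(\pi,\nu):=F(\nu)-\U(\pi,\nu).
\]
\end{assumption}

The boundary condition keeps characteristics in the domains. It also prevents the functions $\U_\nu(\pi,\nu;\cdot)$ from having minimizers on $\partial\Theta$. The set $\Theta_*$ of all their minimizers is compact, so $\delta:=\dist(\Theta_*,\partial\Theta)$ is positive.

\begin{definition}
Given $K$ and $\eta$, a game is \emph{$(\sigma,\lambda)$-admissible} if it satisfies Assumptions \ref{as:reg} and \ref{as:PL}, if $\max_\theta\U_\nu-\min_\theta\U_\nu\le2\sigma$ for all $(\pi,\nu)$, and if $M\bar\eta/K<\delta$.
\end{definition}

One can always take $\sigma=M$. The last condition plays the role of the smallness of $\bar\eta/K$ required in \cite{GG}. It is automatic when $\eta\equiv0$, and it holds for any given game once $K$ is large.

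Our main result is the following.

\begin{theorem}[Lower bound with the optimal constant]\label{thm:main}
Let $\kappa,\sigma,\lambda>0$, $K\geq\kappa\sigma/\lambda$ and $\gamma\in(0,1)$, and let $\eta$ be any schedule as above. There are an interval $\Theta\subset\R$, a closed ball $\Z\subset\R^7$, and a function $\ell\in C^{1,1}(\Theta\times\Z)$ with the following properties. For every $\mu$, the game \eqref{eq:bilinear} is $(\sigma,\lambda)$-admissible. If $\nu_0$ is uniform and $\pi_0$ is arbitrary, then the solution of \eqref{eq:dyn} satisfies
\[
\Exc(\nu)\ \geq\ \gamma\,\frac{\kappa\sigma^2}{K\lambda}\qquad\text{for every $\nu$ in the closed convex hull of }\{\nu_t:t\ge0\}.
\]
\end{theorem}

The constants $M$ and $L$ of these examples are not controlled as $\gamma\to1$. Our second result shows that fixing them costs only an absolute factor, over a long range of $K$.

\begin{theorem}[Lower bound at fixed smoothness]\label{thm:smooth}
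There is an absolute constant $c>0$ with the following property. If $\kappa/\lambda\le K\le c\,\kappa/\lambda^2$, then for every $\eta$ there is a $(1,\lambda)$-admissible game of the kind in Theorem \ref{thm:main}, with $M=L=1$, such that
\[
\Exc(\nu)\ \geq\ \frac{c\,\kappa}{K\lambda}
\]
for uniform $\nu_0$, every $\pi_0$, and every $\nu$ in the closed convex hull of $\{\nu_t:t\geq0\}$.
\end{theorem}

The matching upper bounds follow by adapting known arguments; see section \ref{sec:lit}.

\begin{proposition}\label{prop:upper}
Consider a $(\sigma,\lambda)$-admissible game. Suppose that $\nu_0$ has a density bounded away from zero, and let $\pi_0$ be arbitrary.
\begin{enumerate}
\item[(i)] We have $\limsup_{t\to\infty}\Gap(\bar\pi_t,\bar\nu_t)\le\kappa\sigma^2/(K\lambda)$.
\item[(ii)] If $K>4\kappa L^2/\lambda^2$, then $\Gap(\bar\pi_t,\bar\nu_t)\to0$.
\item[(iii)] Suppose that $\Z$ is convex and that $\U(\pi,\nu)=\int u(\nu;z,\tilde z)\,d\pi$, with $u$ uniformly strongly concave in $\tilde z$. Then $\Gap(\bar\pi_t,\bar\nu_t)\to0$, with no further condition on $K$.
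\end{enumerate}
\end{proposition}

Theorem \ref{thm:main} and part (i) together identify the worst case.

\begin{corollary}
Let $K\ge\kappa\sigma/\lambda$. Taking suprema over all $(\sigma,\lambda)$-admissible games and all initializations as in Proposition \ref{prop:upper},
\[
\sup\ \limsup_{t\to\infty}\Gap(\bar\pi_t,\bar\nu_t)\;=\;\sup\ \liminf_{t\to\infty}\Exc(\bar\nu_t)\;=\;\frac{\kappa\sigma^2}{K\lambda}.
\]
\end{corollary}

\begin{remark}[The error vanishes abruptly]
Take $M=L=1$ and $\lambda\le c$. The worst limiting error lies between $c\kappa/(K\lambda)$ and $\kappa/(K\lambda)$ on the whole range $\kappa/\lambda\le K\le c\kappa/\lambda^2$. At the right end of this range it is still at least $\lambda$, and a further increase of $K$ by a constant factor makes it zero. Part (ii) also shows that no single game can serve as a lower bound for all $K$.
\end{remark}

\begin{remark}[What causes the error]
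Theorem \ref{thm:main} covers the clean start $\tilde z=z$. It also covers adversaries whose initial conditional laws are uniform on $\Z$. From the latter start, \cite[Theorem 1.16]{GG} shows that the same game is solved exactly in the limit if both players only reweight. Thus the error is produced by the adversary's gradient steps. By part (iii), it cannot occur under Euclidean strong concavity in $\tilde z$, which is the property from which \cite{GG} derives the PL inequality for shallow networks.
\end{remark}

\subsection{Literature review}\label{sec:lit}

Dynamics that combine transport and reweighting were applied to zero-sum games in \cite{DE}, building on \cite{Ch}. A local convergence theory for particles is developed in \cite{WC}. The paper \cite{GG} treats nonlinear payoffs and a pinned first marginal. Its two-time-scale result exploits, as does \cite{SND}, the concavity created by a large attack cost.

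Separation of time scales under PL conditions has been studied in finite dimensions \cite{Nou,YKH,Do} and for entropy-regularized mean-field games \cite{Lu}; see also \cite{AL}. Our proof of Proposition \ref{prop:upper}(ii) uses the type of Lyapunov function found in \cite{YKH,Do,Lu}. Part (i) is the energy argument of \cite[Section 4.2]{GG}, with a variance bound and a sharper estimate for the learner.

Several negative results are close to ours. In finite dimensions, a time-scale ratio linear in the condition number is necessary and sufficient for local convergence \cite{LFDJ}. Ha \cite{Ha} shows that a quadratic ratio is necessary for stochastic descent-ascent on nonconvex-PL problems. We therefore do not claim the quadratic order of the threshold as a new phenomenon. Mourrat \cite{Mo} constructs periodic descent-ascent orbits under two-sided PL conditions, and Mourrat and Pillaud-Vivien \cite{MP} construct oscillating solutions of mean-field Langevin descent-ascent. These works address whether convergence takes place. We determine the size of the error when it does not, including the constant. We do so for bilinear payoffs, after arbitrary averaging, and from all initializations of the adversary.

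Two ideas in our construction have precedents. Barakat et al.\ \cite{Ba} show that online gradient descent can have linear regret on losses that are convex after a change of variables, by steering it around a loop with nonzero circulation. We also exploit circulation. In our setting, however, the opponent cannot be scripted: it must obey \eqref{eq:dyn}, and the PL inequality has to be nearly an equality along the resulting motion. The use of an isometric embedding theorem to transfer a designed flow to Euclidean space appears in Tao's work on potential wells \cite{Tao}.

\subsection{Outline}

Section \ref{sec:geo} explains the construction informally and fixes notation. In section \ref{sec:adv} we build the adversary's problem. In section \ref{sec:long} we add the learner and prove the main results. Section \ref{sec:concl} lists some open questions, and Appendix \ref{app} contains two auxiliary lemmas.

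\section{Geometric interpretation of the construction}\label{sec:geo}

\subsection{The mechanism}

This subsection is motivation only, and the proofs do not rely on it. If $\eta\equiv0$ and there is one attack per data point, then
\[
\frac d{dt}\U=\I-\frac\kappa K\Var_{\nu_t}(\U_\nu).
\]
Since $\U$ is bounded, the two terms balance on average. To reach $\D\approx\kappa\sigma^2/(K\lambda)$ we need $\Var_{\nu_t}(\U_\nu)\approx\sigma^2$ and $\I\approx\lambda\D$ most of the time.

Give the learner four strategies $\pm Pe_1,\pm Pe_2\in\R^2$. Up to a common term, their losses are $\pm Pv_1,\pm Pv_2$, where the adversary controls $v\in[-1,1]^2$. If $\kappa/K=2/P^2$ and the four weights are nearly equal, the mean strategy $p$ obeys $\dot p\approx-v$. The variance is largest when $v$ is a corner of the square. We therefore want the adversary to answer $p$ with $v=S(p)$, where $S$ is the gradient of the $\ell^1$ norm rotated by a right angle. Then $p$ circles forever at maximal variance.

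This answer is not a best response, because $S$ is not a gradient. To obtain it from gradient ascent, we give the adversary a coordinate $x\approx v$, a coordinate $\xi$ that copies $p$, and a coordinate $h$ whose increase lowers its payoff. We choose a metric in which motions with $dh=-N S(\xi)\cdot dx$ are very fast. Equilibrium in the fast directions forces $x\approx S(p)$. These directions are not tangent to a foliation, and each turn of $p$ raises $h$. In the one slow direction, $h$ decreases at the least rate that the PL inequality allows.

Finally, we add a fifth strategy whose loss depends only weakly on $h$. It is far more robust than the other four. Against an adversary with large $h$, however, it looks slightly worse than they do, so the learner never adopts it.

\subsection{Notation}

Parameters are chosen in the following order.
\begin{itemize}
\item[--] $\veps>0$ is smaller than an absolute constant.
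\item[--] $N$ is large in terms of $\veps$. We set $\lambda_0:=N^{-4}$ and $H:=2/\lambda_0$.
\item[--] $A$ is large in terms of $\veps$ and $N$.
\item[--] $P\geq H$ is arbitrary. No earlier choice depends on $P$.
\end{itemize}
The constants $c,C$ and those implicit in $O(\cdot)$ are absolute. The constants $C_N$ depend only on $\veps$ and $N$. The symbol $o(1)$ denotes a quantity that tends uniformly to zero as $A\to\infty$, for fixed $\veps$ and $N$. For $p\in\R^2$ we write $p^\perp=(-p_2,p_1)$. Differential inequalities hold almost everywhere.

\section{From a feedback law to a PL adversary}\label{sec:adv}

\subsection{The feedback law}

Let $\psi$ be the piecewise affine function with nodes $\psi(1)=-\veps$, $\psi(3)=\veps$, $\psi(4)=1$, and constant outside $[1,4]$. For $p\in\R^2$ define
\[
n(p):=\sum_{i=1}^2\sqrt{p_i^2+\veps^2},\qquad \hat p:=\frac{p}{\max\{|p|,1/2\}},\qquad S(p):=\psi(n)\,\hat p+(1-|\psi(n)|)\,(\nabla n)^\perp .
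\]
The field $S$ is Lipschitz and satisfies $|S|_\infty\le1$. It equals $p/|p|$ where $n\ge4$.

\begin{lemma}\label{lem:S}
(a) Where $n\geq1$, we have $\hat p\cdot\nabla n\ge1-2\veps$, $\ S\cdot\nabla n=\psi(n)\,\hat p\cdot\nabla n$, and $|S|\geq1/3$.

(b) Suppose that $1\le n(p_t)\le3$ and $|\dot p_t+S(p_t)|\le\veps$ on a time interval of length at most one. Then the integral of $2-|S(p_t)|^2$ over that interval is at most $C\veps$.
\end{lemma}

\begin{proof}
We have $|p|\le n\le\sqrt2|p|+2\veps$ and $p\cdot\nabla n\geq n-2\veps$. Hence $n\geq 1$ implies $|p|\geq1/2$ and $\hat p\cdot\nabla n\geq1-2\veps$. The formula for $S\cdot\nabla n$ is immediate, and so is $S\cdot\hat p^\perp=(1-|\psi(n)|)\,\hat p\cdot\nabla n$. Since $|\nabla n|\le\sqrt2$, these two identities give $(1+\sqrt2)|S|\geq1-2\veps$. This proves (a).

In (b) we have $|\psi(n)|\le\veps$, so
\[
2-|S|^2\le C\veps+\sum_{i=1}^2\frac{\veps^2}{p_i^2+\veps^2}.
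\]
The polar angle $\phi$ of $p_t$ satisfies $-\dot\phi=(S\cdot\hat p^\perp+O(\veps))/|p|\in[1/4,3]$. We change variables from $t$ to $\phi$ and use $\int_0^{2\pi}\veps^2(\frac14\cos^2\phi+\veps^2)^{-1}d\phi\le C\veps$.
\end{proof}

\subsection{A concave payoff and a metric}

The adversary's state is $\zeta=(\xi,\omega,x,h)\in\R^2\times\R\times\R^2\times\R$. Let
\[
\tau(h):=\max\{-N^{-2},\min\{h/N,1\}\},\qquad j(h):=\int_0^h\tau(h')\,dh'.
\]
The function $j$ is convex and nonnegative. It equals $h^2/(2N)$ on $[0,N]$, and $h-N/2$ for $h\geq N$. For $p\in\R^2$ and $q\in[0,1-\veps]$ set
\begin{equation}\label{eq:u}
u_{p,q}(\zeta):=p\cdot x-\frac N2|x|^2+\frac1N\Big(p\cdot\xi-\frac{|\xi|^2}2+q\omega-\frac{\omega^2}2\Big)-(1-q)j(h)-qJ.
\end{equation}
The constant $J\in[0,H]$ does not affect gradients in $\zeta$, and we fix it after Proposition \ref{prop:pump}. Observe that
\[
u_{p,q}=u_{0,0}+p\cdot v+q\,v_0,\qquad v(\zeta):=x+\frac\xi N,\qquad v_0(\zeta):=j(h)-J+\frac\omega N .
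\]
The motion will take place in the box
\[
Q:=\{|\xi|_\infty\le2\veps N,\ \ |\omega|\le1,\ \ |x|_\infty\le1+2\veps,\ \ -2/N\le h\le H+1\},
\]
and we write $\dd(\zeta):=\dist(\zeta,Q)$.

Let $\beta:\R\to[0,1]$ be continuous, equal to $0$ on $[-1/N,H]$ and to $1$ outside $(-2/N,H+1)$. Define
\[
m(\zeta):=(1+\veps)\lambda_0\Big(3N+\frac{3N+h_+}{\max\{\veps,1-\veps-\omega\}}\Big)+A^2\beta(h).
\]
Let $G(\zeta)$ be the continuous, positive definite symmetric matrix whose quadratic form is
\begin{equation}\label{eq:G}
G[\alpha]:=AN\big(|\alpha_\xi|^2+\alpha_\omega^2\big)+A\,|\alpha_x-N\alpha_hS(\xi)|^2+m\,\alpha_h^2 .
\end{equation}
Gradient ascent for $u_{p,0}$ in the metric $G^{-1}$ is the equation $\dot\zeta=G\nabla u_{p,0}$. In coordinates it reads
\begin{equation}\label{eq:ascent}
\dot\xi=A(p-\xi),\qquad\dot\omega=-A\omega,\qquad\dot x=Ar,\qquad\dot h=-AN\,S(\xi)\cdot r-m\tau,
\end{equation}
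where $\tau=\tau(h)$ and
\[
r:=p-Nx+N\tau S(\xi).
\]

\begin{lemma}\label{lem:PL}
(a) Let $B\geq1$, $p\in\R^2$, $q\in[0,1-\veps]$, and $\tilde u:=u_{p,q}-\frac B2\dd^2$. Wherever $\dd\le1/N$,
\[
G[\nabla\tilde u]\geq(1+\veps)\lambda_0\big(\sup\nolimits_{\R^6}\tilde u-\tilde u\big).
\]
(b) If $|p|\le\veps N$, the inward normal component of $G\nabla u_{p,0}$ is at least $3$ on each closed face of $Q$.
\end{lemma}

\begin{proof}
(a) The function $\tilde u$ is a sum of concave functions of the separate coordinates. It is $1/N$-strongly concave in $(\xi,\omega)$ and $N$-strongly concave in $x$. In $h$ it is maximal at $0$. Let $\alpha=\nabla\tilde u$, and let $\dd_h$ be the distance from $h$ to $[-2/N,H+1]$. Then
\[
\sup\tilde u-\tilde u\le\frac N2\big(|\alpha_\xi|^2+\alpha_\omega^2\big)+\frac{|\alpha_x|^2}{2N}+\frac B2\dd_h^2+(1-q)j(h).
\]
Since $|\alpha_h|=(1-q)|\tau|+B\dd_h$ and $|S|^2\le2$, the two middle terms add up to at most
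\[
\frac1N|\alpha_x-N\alpha_hS(\xi)|^2+3N\alpha_h^2.
\]

For the last term we distinguish two cases. If $|\omega-q|\le\veps$, then $1-q\geq\max\{\veps,1-\veps-\omega\}$. Also $j\le h\tau\le(3N+h_+)\tau^2$, because $h\geq-3/N$. Therefore
\[
(1-q)j(h)\le\frac{3N+h_+}{\max\{\veps,1-\veps-\omega\}}\,\alpha_h^2 .
\]
If $|\omega-q|>\veps$, then $|\alpha_\omega|\geq\veps/N$, so $j(h)\le H+2\le C_N\alpha_\omega^2$. In both cases the claim follows from \eqref{eq:G} for large $A$.

(b) We use \eqref{eq:ascent}. On the faces for $\xi$ and $\omega$ the inward speed is at least $A$. On the face $x_i=1+2\veps$ we have $r_i\le\veps N-N(1+2\veps)+N=-\veps N$, and the opposite face is symmetric. On the faces for $h$, the term $-m\tau$ points inward and has size at least $A^2N^{-2}$, while the other term is at most $C_NA$.
\end{proof}

\subsection{All attacks are driven away from the best response}

The next proposition is the core of the argument. We state it for an arbitrary family of attacks, so that their weights play no role.

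\begin{proposition}\label{prop:pump}
There are an absolute constant $C_0$ and a time $T_*=T_*(\veps,N)$ with the following property. Let $T\in(0,\infty]$, and let $p:[0,T)\to\R^2$ be Lipschitz, with $|p_t|\le\veps N$ and $\big||p_0|-\veps N/2\big|\le1$. Let $\mathcal F$ be a nonempty family of Lipschitz curves $\zeta:[0,T)\to Q$. Suppose that
\begin{align}
&|\dot\zeta_t-G\nabla u_{p_t,0}(\zeta_t)|\le1/A\quad\text{for every }\zeta\in\mathcal F,\label{eq:H1}\\
&\dist\big(-\dot p_t,\ \conv\{v(\zeta_t):\zeta\in\mathcal F\}\big)\le N^{-2}.\label{eq:H2}
\end{align}
Then $|p_t|\le\frac34\veps N$ for all $t<T$. Moreover, every curve in $\mathcal F$ satisfies
\[
j(h_t)\geq\frac{2-C_0\veps}{\lambda_0}+1\qquad\text{for }T_*\le t<T.
\]
\end{proposition}

\begin{proof}
All assertions below concern times less than $T$ and are uniform over $\mathcal F$. By \eqref{eq:H2}, $|\dot p|\le2$.

\emph{Step 1: the fast variables.} By \eqref{eq:ascent} and \eqref{eq:H1},
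\[
|\xi-p|+|\omega|\le C_N(e^{-At}+1/A),\qquad|\dot\xi|\le C_N(Ae^{-At}+1).
\]
Let $\tau':=\frac1N\mathbf 1_{(-1/N,N)}(h)$, so that $\frac d{dt}\tau(h)=\tau'\dot h$. Writing $S$ for $S(\xi)$, we compute
\[
\dot r=-AN\big(\mathrm{Id}+N\tau'SS^\top\big)r-N\tau'm\tau S+N\tau\,\tfrac d{dt}S+\dot p+o(1).
\]
The matrix $N\tau'SS^\top$ is positive semidefinite. Also $m\le C_N$ wherever $\tau'\ne0$, since $\beta$ vanishes there. It follows that $\frac d{dt}|r|\le-AN|r|+C_N(Ae^{-At}+1)$, and hence $|r|\le C_N(e^{-At}+1/A)$. From the time $t_1:=(\log A)/A$ onward we thus have
\begin{equation}\label{eq:fast}
|\xi-p|+|\omega|+|r|\le C_N/A,\qquad|\dot\xi|\le C_N.
\end{equation}
In particular $v(\zeta)=\tau S(p)+2p/N+o(1)$. By \eqref{eq:H2},
\begin{equation}\label{eq:pdot}
-\dot p=\bar\tau\,S(p)+\frac{2p}N+O(N^{-2}),\qquad\text{where }\ \inf_{\mathcal F}\tau\le\bar\tau\le\sup_{\mathcal F}\tau .
\end{equation}
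Since $\omega=o(1)$, we also have
\begin{equation}\label{eq:leak}
m\le(1+3\veps)\lambda_0h_++CN^{-3}\qquad\text{whenever }-1/N\le h\le H.
\end{equation}

\emph{Step 2: the initial approach raises $h$.} Let $t_2$ be the first time after $t_1$ at which $n(p)=5$. Before that time, $|p|\geq3$, $S(p)=p/|p|$, and $|S(\xi)|=1$. As $\bar\tau\geq-N^{-2}$, equation \eqref{eq:pdot} gives $\frac d{dt}|p|\le-1/N$. So $|p|$ decreases during this phase, which ends by time $N^2$.

Consider the quantity
\[
g:=h+S(\xi)\cdot(Nx-p)+|p|=h+N\tau+|p|+o(1).
\]
With $S=S(\xi)$, its derivative is
\[
\dot g=\big(\dot h+NS\cdot\dot x\big)+\big(\tfrac d{dt}S\big)\cdot(N\tau S-r)+\big(\tfrac d{dt}|p|-S\cdot\dot p\big)=-m\tau+o(1).
\]
Here we used \eqref{eq:ascent} for the first term. The other two terms are $o(1)$, by \eqref{eq:fast} and because $S\cdot\frac d{dt}S=0$.

If $g\le N$, then $h\le N$. In that case $\dot g\geq-CN^{-3}$, by \eqref{eq:leak} when $h\ge0$ and because $\tau\le0$ when $h<0$. Since $g(t_1)\geq\veps N/2-C$, we conclude that $g(t_2)\geq\veps N/2-C$, for a larger $C$. Now $N\tau\le h_+$ and $|p_{t_2}|\le5$, so
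\begin{equation}\label{eq:start}
h_{t_2}\geq\veps N/5 .
\end{equation}

\emph{Step 3: the rotation takes over.} For $t\ge t_2$ let
\[
E:=j(h)+\frac{|Nx-p|^2}{2N}=j(h)+\frac N2\tau^2|S(p)|^2+o(1).
\]
By \eqref{eq:ascent} and \eqref{eq:H1}, $\tau\dot h+(Nx-p)\cdot\dot x=-A|r|^2-m\tau^2+o(1)$. By \eqref{eq:fast}, $A|r|^2=o(1)$. Therefore
\begin{equation}\label{eq:Edot}
\dot E=-\tau\,S(p)\cdot\dot p-m\tau^2+o(1).
\end{equation}
Note that $E\le1$ if $h\le0$, and that $E\le\frac32N\tau^2+o(1)$ if $0\le h\le N$.

We claim that, for all $t\geq t_2$,
\begin{equation}\label{eq:boot}
\inf_{\mathcal F}E\geq\veps^2N/60,\qquad1\le n(p)\le6 .
\end{equation}
At time $t_2$ we have $n=5$, and $E\geq\veps^2N/50$ by \eqref{eq:start}. As long as \eqref{eq:boot} holds, all curves have $\tau\geq\veps/10$, and so $\bar\tau\ge\veps/10$. Lemma \ref{lem:S}(a) and \eqref{eq:pdot} then give
\[
\frac d{dt}n(p)=-\bar\tau\,\psi(n)\,\hat p\cdot\nabla n+O(1/N).
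\]
This is positive when $n\le3/2$, and at most $-c\veps^2$ when $n\geq3$. Next, $E\le2N$ implies $h\le3N$. So \eqref{eq:pdot}, \eqref{eq:leak} and \eqref{eq:Edot} give
\[
\dot E\geq\frac{\tau\bar\tau}9-\frac CN\geq c\veps^2\qquad\text{whenever }E\le2N.
\]
Thus the stronger bounds $E\geq\veps^2N/50$ and $3/2\le n\le5$ persist. The curves in $\mathcal F$ are uniformly Lipschitz, so \eqref{eq:boot} follows by continuity. Together with Step 2, this proves $|p_t|\le\frac34\veps N$.

The same inequalities show that $E\geq2N$ and $n\le3$ after the time $t_3:=t_2+CN/\veps^2$. In particular, from then on $h>N$ and $\tau=\bar\tau=1$.

\emph{Step 4: the final level of $h$.} For $t\geq t_3$ we have $\dot p=-S(p)+O(1/N)$ and $|E-h|\le N$. Let $E_*:=H/(1+3\veps)$, so that $E_*\le H-N$. Whenever $E\le E_*$, \eqref{eq:leak} and \eqref{eq:Edot} give
\[
\dot E\geq|S(p)|^2-(1+3\veps)\lambda_0E-\frac CN\geq\lambda_0(E_*-E)-\Big(2-|S(p)|^2+\frac CN\Big).
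\]
The last bracket is nonnegative. By Lemma \ref{lem:S}(b), its integral over any time interval of length at most one is at most $C\veps$. Gronwall's inequality yields
\[
(E_*-E_t)_+\le He^{-\lambda_0(t-t_3)}+\frac{C\veps}{\lambda_0}.
\]
Since $j(h)\geq E-2N$, the conclusion holds with $T_*:=N^2+CN/\veps^2+\lambda_0^{-1}\log(1/\veps)$.
\end{proof}

From now on, the constant in \eqref{eq:u} is $J:=(2-C_0\veps)/\lambda_0$.

\subsection{Passing to the Euclidean metric}

For $P\geq H$, let $\Delta_P\subset\R^2\times\R$ be the convex hull of the five points $(\pm Pe_1,0)$, $(\pm Pe_2,0)$ and $(0,1-\veps)$.

\begin{proposition}\label{prop:euclid}
There are a closed ball $\Z\subset\R^7$, a smooth map $\zeta:\Z\to\R^6$, and constants $C_*,\iota>0$, all independent of $P$, such that the following holds. For each $P\geq H$ there are functions
\[
f_{p,q}=f_{0,0}+p\cdot\tilde v+q\,\tilde v_0\quad\text{on }\Z,\qquad(p,q)\in\Delta_P,
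\]
with these properties.
\begin{enumerate}
\item[(a)] $\|f_{p,q}\|_{C^{1,1}}\le C_*P$, the gradient $\nabla f_{p,q}$ points strictly inward on $\partial\Z$, and
\[
|\nabla f_{p,q}|^2\geq\lambda_0(\max f_{p,q}-f_{p,q}).
\]
\item[(b)] $|\tilde v|_\infty\le1+6\veps$ and $|\tilde v_0|\le(1+\veps)P$.
\item[(c)] $\max f_{p,q}\geq-qJ$ and $\max f_{0,q}\le1-qJ$.
\item[(d)] Suppose that, on $[0,T)$, a continuous path $(p'_t,q'_t)\in\Delta_P$ is within $\iota$ of $(p_t,0)$, where $|p_t|\le\veps N$. Let $\tilde z_t\in\Z$ be any solution of $\dot{\tilde z}=\nabla f_{p'_t,q'_t}(\tilde z)$. Then, for $1/10\le t<T$, the curve $\zeta_t:=\zeta(\tilde z_t)$ lies in $Q$ and satisfies \eqref{eq:H1}, and $(\tilde v,\tilde v_0)(\tilde z_t)=(v,v_0)(\zeta_t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: coordinates.} Write points of $\R^7$ as $(\zeta,w)$, and let $\varrho:=(\dd(\zeta)^2+w^2)^{1/2}$. Lemma \ref{lem:embed} provides a number $\varrho_0\in(0,1/N]$ and a diffeomorphism $\Psi$ of $\R^7$, equal to the identity outside a compact set, such that
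\[
\Gamma:=(D\Psi^\top D\Psi)^{-1}=\mathrm{diag}(\tilde G,1)\qquad\text{on }\Nb:=\{\varrho\le\varrho_0\}.
\]
Here $\tilde G(\zeta,w)$ is as close to $G(\zeta)$ as we wish. We take it so close, and then $\iota$ so small, that on $\Nb$
\begin{equation}\label{eq:close}
\tilde G\geq\frac G{1+\veps},\qquad|\tilde G\nabla u_{p',q'}-G\nabla u_{p,0}|\le\frac1A,
\end{equation}
whenever $|p|\le\veps N$ and $|(p',q')-(p,0)|\le\iota$.

Outside $Q$, the unit vector $\nabla\dd$ is a nonnegative combination of the outer normals of the faces that contain the nearest point of $Q$. By Lemma \ref{lem:PL}(b) and continuity, we may decrease $\varrho_0$ so that
\begin{equation}\label{eq:in}
\nabla\dd\cdot G\nabla u_{p,0}\le-2\qquad\text{for }0<\dd\le\varrho_0\text{ and }|p|\le\veps N.
\end{equation}

Let $\Z$ be a ball centered at the origin whose interior contains $\{\varrho\le1\}$ and the support of $\Psi-\mathrm{id}$. Then $\Psi(\Z)=\Z$. The map $\zeta$ in the statement consists of the first six components of $\Psi^{-1}$.

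Let $\chi:\R^7\to[0,1]$ be smooth, equal to $1$ near $\Nb$, and supported in $\{\varrho\le\veps\}$. With $B:=B_0P$, define
\[
\hat u_{p,q}:=\chi\,u_{p,q}-\frac B2\varrho^2,\qquad f_{p,q}:=\hat u_{p,q}\circ\Psi^{-1}.
\]
Thus $(\tilde v,\tilde v_0)=(\chi v,\chi v_0)\circ\Psi^{-1}$. In the coordinates $(\zeta,w)$ we have $|\nabla f|^2=\Gamma[\nabla\hat u]$, and Euclidean gradient ascent for $f$ has velocity $\Gamma\nabla\hat u$.

\emph{Step 2: the region $\varrho\geq\varrho_0$.} In this step $c'$ and $C'$ are independent of $P$ and $B_0$. On $\Z$ we have $\|\chi u_{p,q}\|_{C^{1,1}}\le C'P$ and $c'\,\mathrm{Id}\le\Gamma\le C'\,\mathrm{Id}$. Since $|\nabla\varrho|=1$, for large $B_0$ we get
\[
\Gamma[\nabla\hat u]\geq c'B^2,\qquad\nabla\varrho\cdot\Gamma\nabla\hat u\le-c'B\qquad\text{on }\Z\cap\{\varrho\geq\varrho_0\}.
\]
The oscillation of $\hat u$ on $\Z$ is at most $C'B$. We can therefore fix $B_0\ge1$, independently of $P$, so that the PL inequality in (a) holds in this region and every ascent trajectory lies in $\Nb$ from time $1/20$ onward.

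Near $\partial\Z$ we have $f=-\frac B2\varrho^2$. Its gradient points strictly inward, because $\varrho$ is convex and vanishes at the origin. Hence $\hat u$ attains its maximum over $\Z$ at a critical point, and this point must lie in $\Nb$.

\emph{Step 3: the region $\Nb$.} Here $\hat u=\tilde u(\zeta)-\frac B2w^2$, with $\tilde u$ as in Lemma \ref{lem:PL}. In particular $\max\hat u\le\sup\tilde u$. That lemma and \eqref{eq:close} give
\[
\Gamma[\nabla\hat u]\geq\lambda_0(\sup\tilde u-\tilde u)+B^2w^2\geq\lambda_0(\max\hat u-\hat u).
\]
This completes the proof of (a).

On the support of $\chi$ we have $|v|_\infty\le1+6\veps$ and $|v_0|\le H+3$, which gives (b). For (c), note that $\hat u_{p,q}(0)=-qJ$ and that $\sup u_{0,q}=q^2/(2N)-qJ$.

Finally, a trajectory in $\Nb$ satisfies $\dot\zeta=\tilde G\nabla u_{p',q'}-B\dd\,\tilde G\nabla\dd$. By \eqref{eq:close} and \eqref{eq:in}, $\dd$ decreases at rate at least one while it is positive. So $\zeta_t\in Q$ for $t\geq1/10$. The second term in $\dot\zeta$ then vanishes, and \eqref{eq:close} gives \eqref{eq:H1}. Since $\chi=1$ on $\Nb$, (d) follows.
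\end{proof}

\section{Long term behavior of the ascent-descent system}\label{sec:long}

\subsection{The lower bounds}

We first treat one normalization of the parameters and then rescale.

Fix $P\geq H$ and $R_0,R\geq1$, and let $y_0:=(\veps N/2,0)$. The interval $\Theta$ consists of the following pieces:
\begin{itemize}
\item[--] four closed intervals $I_{\pm i}$, $i=1,2$, of lengths $R\,e^{\pm2y_{0,i}/P}$, whose union we call $I$;
\item[--] three intervals of length one that join them;
\item[--] two end zones of length $R_0$.
\end{itemize}
Choose a smooth curve $(\bp,\bq):\Theta\to\Delta_P$ with $C^2$ norm at most $CP$. We require it to equal $(\pm Pe_i,0)$ on $I_{\pm i}$, to be constant on each end zone, and to take the value $(0,1-\veps)$ at some point $\theta_{\rm safe}$ of a joining interval. Let $\varphi(\theta):=\dist(\theta,I)^2/R_0^2$ on the end zones, and $\varphi:=0$ elsewhere. Define
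\begin{equation}\label{eq:ell}
\ell(\theta,\tilde z):=f_{\bp(\theta),\bq(\theta)}(\tilde z)+\varphi(\theta).
\end{equation}

Writing $\nu(\cdot)$ for integrals against $\nu$, we have
\[
\int\ell(\theta,\cdot)\,d\nu(\theta)=f_{\nu(\bp),\nu(\bq)}+\nu(\varphi).
\]
By Proposition \ref{prop:euclid}(a), the game \eqref{eq:bilinear} satisfies Assumption \ref{as:PL} with constant $\lambda_0$. It satisfies Assumption \ref{as:reg} with $M=L=C_1P$, where $C_1\geq1$ is independent of $P$, $R_0$ and $R$. By part (b) of the same proposition, the oscillation of $\ell$ in $\theta$ is at most $2(1+7\veps)P$. A point where $\varphi>0$ is strictly worse for the learner than the adjacent interval $I_{\pm i}$, so $\delta\geq R_0$.

\begin{proposition}\label{prop:norm}
Suppose that $\kappa/K=2/P^2$. Fix any schedule $\eta$ and any $R_0$, and let $R$ be large enough. If $\nu_0$ is uniform and $\pi_0$ is arbitrary, then every $\nu$ in the closed convex hull of $\{\nu_t:t\ge0\}$ satisfies $\Exc(\nu)\geq(1-C\veps)H$.
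\end{proposition}

\begin{proof}
Let $\bar v_t:=\int\tilde v(\tilde z)\,d\pi_t$ and $\bar v_{0,t}:=\int\tilde v_0(\tilde z)\,d\pi_t$, and set $y_t:=y_0-\int_0^t\bar v_s\,ds$. Up to a term independent of $\theta$, the learner's potential is $\bp\cdot\bar v_t+\bq\,\bar v_{0,t}+\varphi$. Hence, before normalization, the mass carried by a characteristic $\theta_t$ is multiplied by a factor $\Omega_t$, where
\begin{equation}\label{eq:weight}
\frac{P^2}2\log\Omega_t=\int_0^t\big(\bp(\theta_s)\cdot\dot y_s-\bq(\theta_s)\bar v_{0,s}-\varphi(\theta_s)\big)\,ds .
\end{equation}

The learner's velocity field is Lipschitz and vanishes on $I$. So points of $I$ do not move, and no other characteristic enters $I$. Starting from Lebesgue measure, the unnormalized mass of $I_{\pm i}$ at time $t$ is therefore $R\,e^{\pm2y_{t,i}/P}$. These four masses add up to at least $4R$. The mean of $\bp$ under $\nu_t$ conditioned on $I$ is $p_t:=\Pi(y_t)$, where
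\[
\Pi(y)_i:=\frac{P\sinh(2y_i/P)}{\cosh(2y_1/P)+\cosh(2y_2/P)}.
\]
For $|y|\le N$, a Taylor expansion gives $|D\Pi(y)-\mathrm{Id}|\le CN^2/P^2\le CN^{-6}$.

Let $\iota':=\min\{\veps,\iota/(3P)\}$, and let $[0,T)$ be the maximal interval on which
\begin{equation}\label{eq:boot2}
|y_t|<N,\qquad|p_t|<\veps N,\qquad\nu_t(\Theta\setminus I)<\iota'.
\end{equation}
For large $R$ we have $T>0$. On this interval, $(\nu_t(\bp),\nu_t(\bq))$ is within $\iota$ of $(p_t,0)$. Moreover, $|\dot p_t+\bar v_t|\le N^{-2}$ and $|\dot p_t|\le2$. In particular $\big||p_t|-\veps N/2\big|\le1$ for $t\le1/10$.

The measure $\pi_t$ is carried by the adversary's characteristics. By Proposition \ref{prop:euclid}(d), we can apply Proposition \ref{prop:pump} to the family of all these characteristics, starting at time $1/10$. We obtain $|p_t|\le\frac34\veps N$, and hence $|y_t|\le\veps N$. By the choice of $J$, we also obtain $\bar v_{0,t}\geq0$ for $T_*+1\le t<T$.

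Now integrate the first term of \eqref{eq:weight} by parts. Each characteristic of the learner has length at most $C_1P\bar\eta/K$, and $\bq,\varphi\geq0$. So for $t<T$,
\[
\frac{P^2}2\log\Omega_t\le2PN+N\cdot CP\cdot\frac{C_1P\bar\eta}K+2P(T_*+1).
\]
Thus $\Omega_t\le\Omega_*$ for a constant $\Omega_*$ that is independent of $R$, $T$ and $\pi_0$. It follows that
\[
\nu_t(\Theta\setminus I)\le\frac{(2R_0+3)\,\Omega_*}{4R}\le\frac{\iota'}2
\]
when $R$ is large. All three inequalities in \eqref{eq:boot2} hold with a margin, so $T=\infty$.

Every $\nu$ in the closed convex hull of the trajectory therefore has $\nu(\bq)\le\veps$. By Proposition \ref{prop:euclid}(c),
\[
F(\nu)\geq-\veps J,\qquad F(\delta_{\theta_{\rm safe}})\le1-(1-\veps)J.
\]
Hence $\Exc(\nu)\geq(1-2\veps)J-1\geq(1-C\veps)H$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:smooth}]
For $a,b>0$, consider the loss $a\,\ell(\theta,\tilde z/b)$ on $\Theta\times b\Z$. Its PL constant is $a\lambda_0/b^2$. In the variables $\tilde z/b$ and $at/b^2$, its dynamics become those of $\ell$, with the same $K$, with $\kappa$ replaced by $\kappa b^2$, and with another integrable schedule.

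Given $\varsigma\in(0,K\lambda/\kappa]$, choose
\[
P:=\frac{K\lambda H}{\kappa\varsigma}\geq H,\qquad a:=\frac\varsigma P,\qquad b^2:=\frac{2K}{\kappa P^2}=\frac{2\kappa\varsigma^2}{K\lambda^2H^2}.
\]
Then $\kappa b^2/K=2/P^2$ and $a\lambda_0/b^2=\lambda$. The oscillation in $\theta$ is at most $2(1+7\veps)\varsigma$. The constant $M$ of the rescaled game does not depend on $R_0$ or $R$, so we may take $R_0>M\bar\eta/K$. The game is then $((1+7\veps)\varsigma,\lambda)$-admissible. For large $R$, Proposition \ref{prop:norm} gives
\[
\Exc(\nu)\geq(1-C\veps)\,aH=(1-C\veps)\frac{\kappa\varsigma^2}{K\lambda}
\]
on the closed convex hull of the trajectory.

For Theorem \ref{thm:main}, take $\varsigma=\sigma/(1+7\veps)$, with $\veps$ small in terms of $\gamma$.

For Theorem \ref{thm:smooth}, fix $\veps$ with $C\veps\le1/2$. Then $H$ and $C_1$ become absolute constants. Take $\varsigma=1/(2C_1)$, which is allowed because $K\geq\kappa/\lambda$. If $b\geq1$, the rescaled game satisfies Assumption \ref{as:reg} with constants $aC_1P\le1$. The condition $b\geq1$ reads $K\le\kappa/(2C_1^2H^2\lambda^2)$, and the theorem follows.
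\end{proof}

\begin{remark}[Finitely many particles]
The proof uses $\nu_0$ only through the masses of the sets $I_{\pm i}$ and $\Theta\setminus I$. The lower bounds therefore also hold for the continuous-time particle system with five suitably weighted learner particles, one of which starts at $\theta_{\rm safe}$. The number of attack particles is arbitrary.
\end{remark}

\subsection{The upper bounds}

In this subsection the hypotheses are those of Proposition \ref{prop:upper}. We abbreviate $\U_t:=\U(\pi_t,\nu_t)$, $\D_t:=\D(\pi_t,\nu_t)$, and $V_t:=\U_\nu(\pi_t,\nu_t;\cdot)$. The following lemma is a variant of the comparison arguments in \cite{Ch,DE,GG}, with the comparison made at the final time.

\begin{lemma}\label{lem:regret}
We have $\displaystyle\limsup_{t\to\infty}\Big(\frac1t\int_0^t\U_s\,ds-\min_\nu\U(\bar\pi_t,\nu)\Big)\le0$.
\end{lemma}

\begin{proof}
A minimizer $\nu^*$ of $\U(\bar\pi_t,\cdot)$ is supported in $\Theta_*$, by the first order condition. By concavity in $\pi$ and convexity in $\nu$, the expression in the statement is at most $\frac1t\int_0^t(\nu_s(V_s)-\nu^*(V_s))\,ds$. It is thus enough to bound
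\[
X:=\int_0^t\big(\nu_s(V_s)-V_s(\theta^*)\big)\,ds
\]
from above by a sublinear function of $t$, uniformly over $\theta^*\in\Theta_*$.

Suppose that $1/t<\delta-M\bar\eta/K$. The characteristics that end at time $t$ within distance $1/t$ of $\theta^*$ can be followed back to time $0$ inside $\Theta$. They satisfy $|\theta_s-\theta^*|\le\frac1t+\frac MK\int_s^t\eta$. The flow is $e^{L\bar\eta/K}$-Lipschitz, so their starting points have $\nu_0$-mass at least $kt^{-d}$, for some $k>0$ independent of $t$ and $\theta^*$. Their mass at time $t$ is at most one. Hence
\[
1\geq kt^{-d}\exp\Big(\frac\kappa K\Big(X-L-\frac{LM}K\int_0^ts\,\eta_s\,ds\Big)\Big).
\]
Since $\eta$ is integrable, $\frac1t\int_0^ts\,\eta_s\,ds\to0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
By convexity, $F(\bar\nu_t)\le\frac1t\int_0^t(\U_s+\D_s)\,ds$. With Lemma \ref{lem:regret}, this gives
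\begin{equation}\label{eq:gapD}
\limsup_{t\to\infty}\Gap(\bar\pi_t,\bar\nu_t)\le\limsup_{t\to\infty}\frac1t\int_0^t\D_s\,ds .
\end{equation}
We differentiate $\U_t$ along \eqref{eq:dyn}, as in \cite[Section 4.2]{GG}. The adversary's transport contributes $\I\geq\lambda\D_t$, and its reweighting contributes a nonnegative conditional variance. Therefore
\begin{equation}\label{eq:energy}
\frac d{dt}\U_t\geq\lambda\D_t-\frac\kappa K\Var_{\nu_t}(V_t)-\frac{M^2\eta_t}K .
\end{equation}

(i) A function with oscillation at most $2\sigma$ has variance at most $\sigma^2$. Integrating \eqref{eq:energy}, we obtain $\lambda\int_0^t\D_s\,ds\le2M+M^2\bar\eta/K+\kappa\sigma^2t/K$. Now apply \eqref{eq:gapD}.

(ii) Let $\pi^*_t$ be the best response that Lemma \ref{lem:growth}(a) associates with $(\pi_t,\nu_t)$, and let $V^*_t:=\U_\nu(\pi^*_t,\nu_t;\cdot)$. Then $\Var_{\nu_t}(V_t-V_t^*)\le4L^2\D_t/\lambda$. The curve $\nu_t$ is locally Lipschitz in $W_1$, so Lemma \ref{lem:growth}(b) allows us to differentiate $F(\nu_t)$ with $\pi^*_t$ frozen. This gives
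\[
\frac d{dt}F(\nu_t)\le-\frac\kappa K\Cov_{\nu_t}(V_t,V^*_t)+\frac{M^2\eta_t}K .
\]
We combine this with \eqref{eq:energy} and with the inequality $\Var(V)-2\Cov(V,V^*)\le\Var(V-V^*)$. The result is
\[
\frac d{dt}\big(2F(\nu_t)-\U_t\big)\le-\Big(\lambda-\frac{4\kappa L^2}{K\lambda}\Big)\D_t+\frac{3M^2\eta_t}K .
\]
The function being differentiated is bounded, so $\int_0^\infty\D_t\,dt<\infty$. Again \eqref{eq:gapD} applies.

(iii) Let $\lambda'>0$ be the modulus of strong concavity, and let $\rho$ be the diameter of $\Z$. For each $z$, let $X_t$ be the characteristic that starts at $\tilde z=z$. Every characteristic with the same $z$ stays within $\rho e^{-\lambda't}$ of $X_t$. For any $\tilde z\in\Z$, concavity gives
\[
\frac d{dt}\frac12|X_t-\tilde z|^2\le u(\nu_t;z,X_t)-u(\nu_t;z,\tilde z).
\]
Consequently $\int_0^t(\U(\pi,\nu_s)-\U_s)\,ds\le\rho^2/2+L\rho/\lambda'$ for every $\pi$ with $\pi_z=\mu$. By convexity in $\nu$, $\limsup_{t\to\infty}\big(F(\bar\nu_t)-\frac1t\int_0^t\U_s\,ds\big)\le0$. Lemma \ref{lem:regret} concludes the proof.
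\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the $1/K$ error in the two-time-scale theorem of \cite{GG} is a property of the dynamics, and we have computed its worst-case constant. In our examples the learner's own updates hold the adversary away from its best response. As a result, the learner rejects a more robust model to which it initially gives positive density.

Several questions remain open. We locate the threshold for exact convergence only up to an absolute factor, and our constant $c$ is very small. We have not tried to minimize the dimension of $\Z$, and our results concern continuous time only. Finally, our losses come from an embedding theorem. It would be interesting to know whether a comparable error occurs for standard architectures, at attack costs for which the PL inequality holds but concavity fails.

\appendix

\section{Auxiliary results}\label{app}

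\subsection{Realizing a metric by a change of variables}

We use two classical theorems.
\begin{itemize}
\item[--] \emph{The Nash-Kuiper theorem} \cite{Na,Ku}. If a closed smooth Riemannian $n$-manifold has a smooth embedding into $\R^{n+1}$ that strictly shortens all nonzero tangent vectors, then it has a $C^1$ isometric embedding into $\R^{n+1}$.
\item[--] \emph{The disc theorem} \cite{Pa}; see also \cite[Chapter 8]{Hi}. Two smooth orientation-preserving embeddings of the closed $n$-ball into $\R^n$ differ by a diffeomorphism of $\R^n$ that is the identity outside a compact set.
\end{itemize}

\begin{lemma}\label{lem:embed}
Let $G$ be a continuous field of positive definite symmetric matrices on $\R^6$. Let $Q\subset\R^6$ be compact, and let $\vartheta>0$. There is a smooth diffeomorphism $\Psi$ of $\R^7$, equal to the identity outside a compact set, such that on a neighborhood of $Q\times\{0\}$
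\[
(D\Psi^\top D\Psi)^{-1}(\zeta,w)=\mathrm{diag}\big(\tilde G(\zeta,w),1\big),\qquad|\tilde G(\zeta,w)-G(\zeta)|\le\vartheta .
\]
\end{lemma}

\begin{proof}
Let $\mathcal B\subset\R^6$ be a closed ball with $Q$ in its interior. View $\R^6$ as the sphere $\mathbb S^6$ minus a point. Choose a smooth metric on $\mathbb S^6$ that is uniformly close to $G^{-1}$ on $\mathcal B$.

A small multiple of the standard embedding $\mathbb S^6\subset\R^7$ is strictly short for this metric. By the Nash-Kuiper theorem, there is a $C^1$ isometric embedding. Approximate it in $C^1$ by a smooth embedding $Y$, and let $\mathbf n$ be a unit normal field of $Y$.

For small $|w|$, the map $(\zeta,w)\mapsto Y(\zeta)+w\,\mathbf n(\zeta)$ is an embedding. It preserves orientation for one choice of the sign of $\mathbf n$. Since $\mathbf n\cdot\partial_iY=\mathbf n\cdot\partial_i\mathbf n=0$, the metric it induces is block diagonal, with last entry $1$. On $\mathcal B$ and for small $|w|$, the other block is as close to $G^{-1}$ as we wish. Restrict this map to a thin solid ellipsoid with equatorial section $\mathcal B\times\{0\}$. The disc theorem extends the restriction to the required $\Psi$.
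\end{proof}

\subsection{Two consequences of the PL inequality}

The following facts are analogues of well-known results; see \cite{OV,KNS} for (a) and \cite{Nou} for (b).

\begin{lemma}\label{lem:growth}
Suppose that Assumptions \ref{as:reg} and \ref{as:PL} hold, and fix $\nu$.

(a) For every $\pi$ with $\pi_z=\mu$, there is a best response $\pi^*$ to $\nu$ with $W_1(\pi,\pi^*)^2\le4\D(\pi,\nu)/\lambda$.

(b) If $\pi^*$ is a best response to $\nu$, then $0\le F(\nu')-\U(\pi^*,\nu')\le L^2W_1(\nu,\nu')^2/\lambda$ for all $\nu'$.
\end{lemma}

\begin{proof}
Freeze $\nu$, and run the first equation of \eqref{eq:dyn} from $\pi$ with $\kappa=0$. Along this curve $\dot\D=-\I\le-\lambda\D$. As long as $\D>0$, its speed in $W_1$ is at most
\[
\sqrt\I\le\frac{\I}{\sqrt{\lambda\D}}=-\frac d{dt}\,2\sqrt{\D/\lambda}.
\]
So the curve reaches, or converges to, a best response after a length of at most $2\sqrt{\D(\pi,\nu)/\lambda}$. This proves (a).

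If the same flow starts at a best response $\pi^*$, the payoff cannot increase. Hence $\I(\pi^*,\nu)=0$. It follows that $\lambda\D(\pi^*,\nu')\le\I(\pi^*,\nu')\le L^2W_1(\nu,\nu')^2$, which is (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} J.~An and J.~Lu. Convergence of two-timescale gradient descent ascent dynamics: finite-dimensional and mean-field perspectives. arXiv:2501.17122, 2025.

\bibitem{Ba} A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas, and A.~Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

\bibitem{Ch} L.~Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.} 194, 2022.

\bibitem{Do} T.~T.~Doan. Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems. \emph{Learning for Dynamics and Control}, 2022.

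\bibitem{DE} C.~Domingo-Enrich, S.~Jelassi, A.~Mensch, G.~Rotskoff, and J.~Bruna. A mean-field analysis of two-player zero-sum games. \emph{NeurIPS}, 2020.

\bibitem{GG} C.~A.~Garc\'ia Trillos and N.~Garc\'ia Trillos. On adversarial robustness and the use of Wasserstein ascent-descent dynamics to enforce it. arXiv:2301.03662. Numbering refers to the January 2023 version.

\bibitem{Ha} J.~Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-P\L{} min-max games. arXiv:2610.07814, 2026.

\bibitem{Hi} M.~W.~Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem{KNS} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L ojasiewicz condition. \emph{ECML PKDD}, 2016.

\bibitem{Ku} N.~H.~Kuiper. On $C^1$-isometric imbeddings I, II. \emph{Indag. Math.} 17, 1955.

\bibitem{LFDJ} H.~Li, F.~Farnia, S.~Das, and A.~Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. arXiv:2207.00957, 2022.

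\bibitem{Lu} Y.~Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective. arXiv:2212.08791, 2022.

\bibitem{Mo} J.-C.~Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

\bibitem{MP} J.-C.~Mourrat and L.~Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.

\bibitem{Na} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 1954.

\bibitem{Nou} M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~D.~Lee, and M.~Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. \emph{NeurIPS}, 2019.

\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.

\bibitem{Pa} R.~S.~Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.} 11, 1960.

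\bibitem{SND} A.~Sinha, H.~Namkoong, and J.~Duchi. Certifying some distributional robustness with principled adversarial training. \emph{ICLR}, 2018.

\bibitem{Tao} T.~Tao. On the universality of potential well dynamics. \emph{Dyn. Partial Differ. Equ.} 14, 2017.

\bibitem{WC} G.~Wang and L.~Chizat. An exponentially converging particle method for the mixed Nash equilibrium of continuous games. arXiv:2211.01280, 2022.

\bibitem{YKH} J.~Yang, N.~Kiyavash, and N.~He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
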